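# Bias Removal in System Identification: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jones, Dahleh and Hosoi showed that the impulse response parameters of a linear time invariant (LTI) system can be estimated consistently and without bias from repeated runs with correlated inputs. Their proof divides the runs into blocks, synthesizes an impulse experiment from each block, and averages the results. We show that this construction can be skipped. If only the last output of each run is kept, their two theorems follow, with the same variance bound, from one identity and one matrix inequality. The proof also allows feedback within each run. A separate short argument gives almost sure consistency under arbitrary causal feedback.**

***Index Terms*—Closed Loop System Identification, Least Squares, Consistency**

## I. Introduction

Models for control are often fitted to records that were collected for some other purpose. The inputs in such records tend to be correlated over time. A regression that keeps only the first few impulse response parameters then absorbs the effect of the others, and this omitted variable bias need not shrink as the data set grows.

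Jones, Dahleh and Hosoi [1] showed that repeated runs overcome this difficulty. Their Theorem IV.8 gives an unbiased estimator when the inputs span the input space. Their main result, Theorem IV.9, gives a consistent estimator when the runs contain linearly many well conditioned blocks. This paper proves both in a single paragraph.

Our tools are classical. The covariance formula for least squares and its use in proving consistency are standard [2], and [1, Section III] already observes that omitted variable bias comes from truncating the regression. Keeping only the last sample of each run is a device used with independent Gaussian inputs by Dean et al. [3] and, for impulse responses, by Sun, Oymak and Fazel [4]. Tu et al. [5] give the covariance of least squares on all outputs for fixed inputs. Zheng and Li [6, Appendix A.1] bound the corresponding Gram matrix below by the contribution of the last samples. Our contribution to the proof is the observation that the hypothesis of [1] is already an eigenvalue bound for the last sample regression.

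Feedback that adapts from run to run is more delicate. For general adaptive regressors, Lai and Wei [7] prove consistency of least squares under a condition that also limits the growth of the largest eigenvalue of the Gram matrix. The hypothesis of [1] supplies no such limit. We treat this case separately, using the triangular structure of the problem.

Section II sets up the model and Section III states the hypotheses. Section IV contains the short proof, followed by the extension to arbitrary feedback. Section V concludes.

## II. Notation and Preliminaries

Consider the single input, single output system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0 .$$

Fix a run length $T$ and an order $1\le r\le T$. Write $g_i=CA^iB$ and $G=(g_0,\dots,g_{T-1})^\top$, and let $G_r$ be the first $r$ entries of $G$. A run has inputs $u_0,\dots,u_{T-1}$ and outputs

$$y_t=\sum_{i=0}^{t-1}g_i\,u_{t-1-i}+e_t,\qquad 1\le t\le T. \tag{1}$$

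We observe $n$ runs, indexed by a superscript $(k)$. The noise samples are iid with mean zero and variance $\sigma_e^2$. In [1] the noise is Gaussian and $A$ is stable, but our theorems need neither assumption. Norms are Euclidean and $\preceq$ is the semidefinite order.

## III. Motivation and Problem Formulation

The aim is to estimate $G_r$ without knowing how the inputs are correlated. The last output of a run involves every entry of $G$ and every input of that run. Let $z\in\mathbb R^n$ collect the last outputs $y_T^{(k)}$, and let $e\in\mathbb R^n$ collect their noise samples. By (1),

$$z=\Phi G+e, \tag{2}$$

where row $k$ of $\Phi\in\mathbb R^{n\times T}$ is the reversed input $(u_{T-1}^{(k)},\dots,u_0^{(k)})$. No variable is omitted in (2).

### A. Assumption on the Noise

Both theorems of [1] are proved under the standing assumption, made before Theorem IV.8 there, that the inputs are independent of all the noise. We need less:

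**(N)** The vector $e$ is independent of $\Phi$.

This also holds when the inputs are computed from earlier outputs and independent randomness, provided no last output $y_T^{(k)}$ is used. In particular it holds for any causal controller acting within each run, because a run's last output arrives after all its inputs.

As in [1], the mean and variance of an estimator are computed with the inputs held fixed. Unconditional unbiasedness follows whenever the estimator is integrable.

### B. Assumption on the Inputs

Fix $\alpha\in(0,1)$ and $c>0$, and put $m=\lfloor\alpha n/T\rfloor$. Let $\Omega_n$ be the event that $\Phi$ contains $m$ disjoint blocks of $T$ rows, $\Phi_1,\dots,\Phi_m$, with

$$\sigma_{\min}(\Phi_j)>c,\qquad j=1,\dots,m.$$

Reversing columns does not change singular values, so the hypothesis of [1, Theorem IV.9] is $\mathbb P(\Omega_n)\to1$. Disjointness is implicit in [1], where the block errors are treated as uncorrelated. Remark IV.4 shows that the theorem is false without it.

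## IV. Bias Elimination and Consistency

A small case shows the advantage of the last output.

**Example IV.1.** *Let $T=2$, and take two runs with inputs $(1,\beta)$ and $(1,-1)$, where $\beta\in\{0,1\}$. Mark the second run with primes. Solving (2) gives*

$$\hat g_0=\frac{y_2-y_2'}{1+\beta}=g_0+\frac{e_2-e_2'}{1+\beta},$$

*which is unbiased even if $\beta$ is chosen after seeing $y_1$.*

*The method of [1] combines the two inputs into the impulse $(1,0)$ and returns $(y_1+\beta y_1')/(1+\beta)$. This is unbiased when $\beta$ is independent of the noise, as [1] assumes, but can be biased under feedback. If $g_0=0$, the noise is Gaussian and $\beta=\mathbf 1\{y_1>0\}$, its mean is*

$$\mathbb E[e_1(1-\beta/2)]=-\frac{\sigma_e}{2\sqrt{2\pi}} .$$

### A. The Short Proof

Put $V=\Phi^\top\Phi$ and define

$$\hat G=V^{-1}\Phi^\top z,$$

with $\hat G=0$ if $V$ is singular. Let $\hat G_r$ be the first $r$ entries of $\hat G$.

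**Theorem IV.2.** *Assume (N).*

*(i) If the inputs span $\mathbb R^T$, then $\mathbb E[\hat G_r\mid\Phi]=G_r$.*

*(ii) Let $m\ge1$. On $\Omega_n$ we have $\operatorname{Cov}(\hat G_r\mid\Phi)\preceq \dfrac{\sigma_e^2}{mc^2}I$. Moreover, for every $\varepsilon>0$,*

$$\mathbb P\big(\|\hat G_r-G_r\|>\varepsilon\big)\le \mathbb P(\Omega_n^c)+\frac{r\sigma_e^2}{mc^2\varepsilon^2}. \tag{3}$$

*In particular, $\hat G_r$ is consistent if $\mathbb P(\Omega_n)\to1$.*

*Proof.* Condition on $\Phi$. If the inputs span $\mathbb R^T$, then $V$ is invertible and (2) gives

$$\hat G-G=V^{-1}\Phi^\top e .$$

By (N), this has mean zero and covariance $\sigma_e^2V^{-1}\Phi^\top\Phi V^{-1}=\sigma_e^2V^{-1}$. On $\Omega_n$, discarding the rows outside the blocks gives

$$V\succeq\sum_{j=1}^m\Phi_j^\top\Phi_j\succeq mc^2I .$$

So on $\Omega_n$ the inputs span $\mathbb R^T$ and the covariance is at most $\sigma_e^2I/(mc^2)$. Chebyshev's inequality for the first $r$ coordinates, averaged over $\Phi$, gives (3). □

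Part (i), applied to any $T$ runs with linearly independent inputs, is Theorem IV.8 of [1]. Part (ii) is Theorem IV.9, together with the variance bound obtained in its proof.

For comparison, the proof in [1] first shows that truncated regression is unbiased for an impulse input. It then selects the blocks, inverts each one to synthesize an impulse, bounds the synthesis weights, and averages the synthetic experiments. None of these steps is needed here. The blocks appear in one inequality only, so the estimator does not have to find them or know $\alpha$ or $c$.

One could also assemble a proof from [5] and [6], by regressing on all outputs and comparing the stacked Toeplitz Gram matrix with $V$. That route needs this comparison in addition to every step above, and its covariance formula is not justified under (N) alone. Using all outputs can give a smaller variance for fixed inputs, but the guarantee of [1] does not require it.

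### B. Consistency Under Arbitrary Feedback

The theorems of [1] are now proved. This subsection goes beyond them by allowing the inputs to depend on all earlier data, with no bound on their size.

Consider one infinite sequence of runs, and write (1) for run $k$ as

$$Y_k=U_kG+E_k .$$

The matrix $U_k$ is lower triangular, and each of its diagonal entries is the first input $a_k=u_0^{(k)}$. We replace (N) by a condition that every causal controller satisfies:

**(C)** For each $k$, the noise $E_k$ is independent of $(a_1,\dots,a_k,E_1,\dots,E_{k-1})$.

The idea is to use $a_k$ as an instrumental variable. We normalize it with the classical Abel–Dini weights, familiar from stochastic gradient identification [8].

**Theorem IV.3.** *Under (C), there is an estimator $\tilde G(n)$, computed from the first $n$ runs, that converges to $G$ almost surely on the event $\sum_k a_k^2=\infty$. This event has probability one if $\mathbb P(\Omega_n)\to1$.*

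*Proof.* Let $S_k=1+\sum_{i\le k}a_i^2$ and $w_k=a_k/S_k$. Since $w_k^2\le 1/S_{k-1}-1/S_k$, we have $\sum_kw_k^2\le1$. Put

$$\bar U_N=\sum_{k\le N}w_kU_k,\qquad \bar Y_N=\sum_{k\le N}w_kY_k .$$

By (C), the sequence $\bar Y_N-\bar U_NG=\sum_{k\le N}w_kE_k$ is a martingale with mean squared norm at most $T\sigma_e^2$. A martingale bounded in $L^2$ converges almost surely [9, Chapter 12]. Hence

$$K=\sup_N\|\bar Y_N-\bar U_NG\|<\infty\quad\text{almost surely}.$$

The matrix $\bar U_N$ is lower triangular with constant diagonal $d_N=\sum_{k\le N}a_k^2/S_k$. Let $\tilde G(n)$ be the minimizer of least norm of the convex function

$$J_n(\theta)=\max_{N\le n}\|\bar Y_N-\bar U_N\theta\| .$$

It exists because either $d_n>0$ and $\bar U_n$ is invertible, or all weights so far vanish and $J_n\equiv0$. Since $J_n(\tilde G(n))\le J_n(G)\le K$, the triangle inequality gives

$$\|\bar U_N(\tilde G(n)-G)\|\le2K\qquad\text{for all }N\le n. \tag{4}$$

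Suppose $\sum_ka_k^2=\infty$. For each fixed $L$ we have $d_N-d_L\ge1-S_L/S_N\to1$ as $N\to\infty$. The nondecreasing sequence $d_N$ is therefore not Cauchy, and $d_N\to\infty$.

Using (4) with one $N$ for which $d_N>0$ shows that the errors $\tilde G(n)-G$ are bounded. Any limit point $h$ of the errors satisfies $\|\bar U_Nh\|\le2K$ for every $N$. If $h$ had a first nonzero coordinate $h_j$, the same coordinate of $\bar U_Nh$ would be $d_Nh_j$, which is unbounded. So $h=0$, and $\tilde G(n)\to G$.

Finally, on $\Omega_n$ the last column of each $\Phi_j$ has norm greater than $c$, so $\sum_{k\le n}a_k^2\ge mc^2$. If $\mathbb P(\Omega_n)\to1$, then almost surely infinitely many $\Omega_n$ occur, and the series diverges. □

**Remark IV.4.** For $r=T$ the divergence condition is sharp. Take Gaussian noise with $\sigma_e>0$ and deterministic inputs with $\sum_ka_k^2<\infty$. Let $P_0$ and $P_1$ be the laws of the data for $G=0$ and $G=(0,\dots,0,1)^\top$, both of which come from stable systems.

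These laws differ by a shift of $a_k$ in each $y_T^{(k)}$. Their likelihood ratio on $n$ runs thus has second moment $\exp(\sum_{k\le n}a_k^2/\sigma_e^2)$ under $P_0$, which is bounded in $n$. By Cauchy–Schwarz, any estimator with $P_0(\hat g_{T-1}>1/2)\to0$ also has $P_1(\hat g_{T-1}>1/2)\to0$. No estimator is consistent for both systems.

In particular, take $T=r=2$ and the inputs $(1,0),(0,1),(0,1),\dots$. They contain $n-1$ overlapping blocks with smallest singular value $1$, yet admit no consistent estimator. The blocks in [1, Theorem IV.9] must therefore be read as disjoint.

## V. Conclusion

The unbiasedness and consistency theorems of [1] follow directly from least squares on the last output of each run. The proof keeps their variance bound, needs no synthetic experiments, and allows feedback within runs. Under arbitrary causal feedback a different estimator remains consistent, provided the first inputs of the runs have infinite total energy. That argument gives no rate, and finite sample bounds for unbounded adaptive inputs are a natural next question.
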